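# Collaborative Hypothesis Testing at Zero Rate: When a Reply Helps and How Many Bits Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two statisticians observe the two components of $n$ i.i.d. pairs and must decide between two joint laws while exchanging $o(n)$ bits. Katz, Piantanida and Debbah showed that, for fully supported laws and a fixed Type I error, no interaction achieves a better exponent than a single bit. We ask what remains of this when the laws are arbitrary and both error probabilities must decay exponentially. We determine the one-way and the interactive regions of exponents for every pair of laws on finite alphabets. The regions differ. In a ternary example, no one-way code makes both exponents positive, while a query and a reply attain the centralized optimum. One round and $O(\log n)$ bits always achieve the whole interactive region, and any gain over one-way codes requires $\log n-O(1)$ bits. For laws with equal marginals, we characterize when a bounded number of bits gives exponentially small errors. Finally, for every $\ell\ge1$ we exhibit a test whose exact cost is $\log^{(\ell)}n+O(1)$ bits, where $\log^{(\ell)}$ is the $\ell$-fold iterated logarithm.

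## 1. Introduction

A binary hypothesis test uses $n$ independent samples to decide between two probability measures, $H_0:P$ and $H_1:Q$. It is judged by the probability $\alpha_n$ of wrongly rejecting $H_0$ (Type I) and the probability $\beta_n$ of wrongly accepting it (Type II). When one statistician holds all the data, the two can decay with exponents $E_0$ and $E_1$ exactly when no measure $S$ satisfies both $\mathcal D(S\|P)<E_0$ and $\mathcal D(S\|Q)<E_1$ [13].

Suppose now that each sample is a pair $(X_i,Y_i)$, with $X^n$ held at node $A$ and $Y^n$ at node $B$. Katz, Piantanida and Debbah [15] let the nodes exchange messages over several rounds. At zero rate, for fully supported measures and $\alpha_n$ below a fixed level, they proved that the best exponent of $\beta_n$ is that of Han's one-bit scheme [9]. Neither replies nor additional bits have any value there.

This suggests a question. *For which pairs $(P,Q)$ does a reply help at zero rate, and how many bits must be exchanged, if both errors are to be exponentially small?*

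The answer is governed by the common support
$$G:=\operatorname{supp}P\cap\operatorname{supp}Q .$$
One sample outside $G$ settles the test. The marginal types may prove that such a sample exists without revealing where it is. Inspecting $o(n)$ positions chosen in advance can fail with probability $2^{-o(n)}$, which yields no exponent. A query and a reply, however, locate such a sample with certainty. We show that this search accounts for the entire value of interaction at zero rate. We also show that the number of bits needed can be bounded, linear, or any iterated logarithm of $n$.

After a review of earlier work, Section 2 sets up the model. Section 3 determines the one-way region. Section 4 determines the interactive region and gives an example separating the two. In that example a large gap persists for fully supported measures at small positive rates. Section 5 studies the number of bits. The appendices prove the technical lemmas.

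### 1.1. Summary of related works

Testing under communication constraints goes back to Ahlswede and Csiszár [1] and Han [9]; see [25] for recent progress at positive rates. Interaction was studied in [26] for testing against independence and in [15] for general hypotheses. The zero-rate converse of [15] extends that of Shalaby and Papamarcou [21], which assumes that $Q$ has no zeros. Ueda and Kuzuoka [23] weakened this to positivity conditionally on a common random variable.

The closest results concern the trade-off between the two exponents. Han and Kobayashi [11] proposed a zero-rate test based on the marginal types. For fully supported measures it is optimal when both nodes report to a third party [10]; Watanabe [24] reviews and refines this result. To our knowledge, the trade-off for arbitrary supports has not been determined, and no gain from interaction in zero-rate testing exponents has been exhibited. Gains from interaction are known in other problems, notably zero-error source coding [19] and data exchange [22].

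We borrow several ideas. Searching for a sample outside $G$ is a Karchmer–Wigderson game [14], and our logarithmic protocol for it adapts Ajtai's construction for approximate majority [2]. The iterated logarithms rest on the coloring method of Cole and Vishkin [6] and on Lovász's theorem on Kneser graphs [17]. They also use a window-shortening argument found in Linial [16], Naor [18], and Alon and Feldheim [4].

Our converses need a form of the same-set hitting theorem of Hązła, Holenstein and Mossel [12]. Their bound is too weak for sets of measure $2^{-\delta n}$, so we prove the required form in Appendix A. The proof combines a decomposition into cycles as in [12], a rank argument of the kind used by Alon [3], and analytic continuation. Complex perturbations of the underlying law also appear in Costa's work on same-set hitting [7].

## 2. Statistical Model and Preliminaries

### 2.1. Notation

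All alphabets are finite and logarithms are to base 2. We write $[n]=\{1,\dots,n\}$, $\mathcal D$ for the Kullback–Leibler divergence, and $h_2$ for the binary entropy. The marginals of a measure $S$ on $\mathcal X\times\mathcal Y$ are $S_X$ and $S_Y$. A subset of $\mathcal X\times\mathcal Y$ is also viewed as a bipartite graph. The tower functions are $t_0(M)=M$ and $t_{k+1}(M)=2^{t_k(M)}$.

### 2.2. Statistical model and problem statement

The pairs $(X_i,Y_i)$ are i.i.d. with law $P$ under $H_0$ and $Q$ under $H_1$. Nothing is assumed about the supports.

In a *code*, the nodes send messages in turn, each a function of the sender's observation and the earlier messages. One node then announces the decision. The number of rounds may depend on $n$. In a *one-way code*, $A$ sends one message and $B$ decides. In a *one-round code*, which is the case $K=1$ of [15], $A$ sends a message, $B$ replies, and $A$ decides.

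The *transcript* consists of the messages and the decision. A code with $M$ possible transcripts *uses $\log M$ bits*. This exceeds the count in [15] by at most one. The codes we construct have fixed-length messages, so our results hold under either count.

We write $\mathcal A_n$ for the set of pairs $(\mathbf x,\mathbf y)$ on which $H_0$ is declared, and put
$$\alpha_n=P^n(\mathcal A_n^c),\qquad \beta_n=Q^n(\mathcal A_n),\qquad e_n(S,T):=S^n(\mathcal A_n^c)+T^n(\mathcal A_n).$$

**Definition 1 (Feasible exponents).** A pair $E_0,E_1>0$ is *feasible* for a class of codes if, for every $\varepsilon>0$ and all large $n$, some code in the class uses at most $\varepsilon n$ bits and satisfies
$$\alpha_n\le 2^{-n(E_0-\varepsilon)},\qquad \beta_n\le 2^{-n(E_1-\varepsilon)}.\tag{1}$$

Our conditions are expressed through the set
$$\mathscr L(E_0,E_1):=\big\{(S,T):\ S_X=T_X,\ S_Y=T_Y,\ \mathcal D(S\|P)<E_0,\ \mathcal D(T\|Q)<E_1\big\}.$$
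The Han–Kobayashi test achieves the pairs for which this set is empty.

We use two standard facts. First, by induction on the messages, the inputs producing a given transcript form a *rectangle* $\mathcal B\times\mathcal C\subset\mathcal X^n\times\mathcal Y^n$. Second, a code with $M$ transcripts can be *simulated by a one-way code with $2^M$ messages*. Node $A$ sends the set of transcripts whose side $\mathcal B$ contains $\mathbf x$. Exactly one of these has $\mathbf y$ in its side $\mathcal C$.

### 2.3. Preliminary lemmas

**Lemma 1 (Hitting at exponential scale).** *In each of the following settings, for every $\gamma>0$ there is $\delta>0$ such that the implication holds for all large $n$ and all sets $\mathcal B,\mathcal C$.*

*(a) Let $\nu$ be a measure on $\Omega\times\Omega$ with both marginals equal to $p$, and with $\nu(a,a)>0$ whenever $p(a)>0$. Then*
$$p^n(\mathcal B)\ge2^{-\delta n}\ \Longrightarrow\ \nu^n(\mathcal B\times\mathcal B)\ge 2^{-\gamma n}.$$

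*(b) Let $V\ll S$ be measures on $\mathcal X\times\mathcal Y$ with the same marginals. Then*
$$V^n(\mathcal B\times\mathcal C)\ge2^{-\delta n}\ \Longrightarrow\ S^n(\mathcal B\times\mathcal C)\ge 2^{-\gamma n}.$$

*Proof.* See Appendix A. ∎

For $0<\varepsilon<\min(E_0,E_1)$, define the compact convex sets
$$\mathscr S_0:=\{S:\mathcal D(S\|P)\le E_0-\varepsilon/2\},\qquad \mathscr S_1:=\{T:\mathcal D(T\|Q)\le E_1-\varepsilon/2\}.$$

**Lemma 2 (Three reductions).**

*(a) Suppose a code declares $H_j$ whenever the joint type of $(\mathbf x,\mathbf y)$ lies in $\mathscr S_j$, for $j=0,1$. Then it satisfies (1) if $n$ is large.*

*(b) If $(S,T)\in\mathscr L(E_0,E_1)$, there are $\varepsilon,\gamma>0$ such that (1) implies $e_n(S,T)<2^{-\gamma n}$ for large $n$.*

*(c) Let $S$ and $T$ have the same marginals, and put*
$$\nu(x,x'):=\sum_{y:\,S_Y(y)>0}\frac{S(x,y)\,T(x',y)}{S_Y(y)} .\tag{2}$$
*Both marginals of $\nu$ equal $S_X$. A one-way code with encoder $f$ satisfies*
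$$e_n(S,T)\ge\nu^n\{(\mathbf x,\mathbf x'):f(\mathbf x)=f(\mathbf x')\}.$$

*Proof.* (a) There are at most $(n+1)^{|\mathcal X||\mathcal Y|}$ joint types, and the type $S$ has $P^n$-probability at most $2^{-n\mathcal D(S\|P)}$ [8]. The same bound applies with $Q$.

(b) For $s>0$, Hölder's inequality gives
$$S^n(\mathcal A_n^c)\le\big(\alpha_n\,2^{n\mathcal D_{1+s}(S\|P)}\big)^{s/(1+s)},$$
where $\mathcal D_{1+s}$ is the Rényi divergence. As $s\downarrow0$ it tends to $\mathcal D(S\|P)<E_0$. Hence the right side is exponentially small when $s$ and $\varepsilon$ are small. The term $T^n(\mathcal A_n)$ is treated in the same way.

(c) Draw $\mathbf Y\sim S_Y^n$. Then draw $\mathbf X$ and $\mathbf X'$ conditionally independently, so that $(\mathbf X,\mathbf Y)\sim S^n$ and $(\mathbf X',\mathbf Y)\sim T^n$. The pair $(\mathbf X,\mathbf X')$ has law $\nu^n$. If $f(\mathbf X)=f(\mathbf X')$, the two inputs receive the same decision, so $(\mathbf X,\mathbf Y)\notin\mathcal A_n$ or $(\mathbf X',\mathbf Y)\in\mathcal A_n$. ∎

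## 3. Zero-Rate Testing with One Message

**Theorem 1 (Necessary and sufficient conditions for one message).** *The pair $(E_0,E_1)$ is feasible for one-way codes if and only if no $(S,T)\in\mathscr L(E_0,E_1)$ has the following property:*
$$\text{for every } x\in\operatorname{supp}S_X\text{ there is } y \text{ with } S(x,y)\,T(x,y)>0.\tag{3}$$
*When the pair is feasible, $O(\log n)$ bits suffice for each $\varepsilon$ in (1).*

*Proof.*

**Feasibility.** Node $A$ sends the type $p$ of $\mathbf x$ and the first position of each letter that occurs in $\mathbf x$. Let $q$ be the type of $\mathbf y$. Node $B$ considers the members of $\mathscr S_0$ and of $\mathscr S_1$ with marginals $(p,q)$. If $\mathscr S_0$ has none, it declares $H_1$. Otherwise, if $\mathscr S_1$ has none, it declares $H_0$.

In the remaining case both families are nonempty and convex. Each therefore has a member whose support contains the supports of all the others. Call these members $S^*$ and $T^*$. The pair $(S^*,T^*)$ lies in $\mathscr L(E_0,E_1)$, so (3) fails for it at some letter $x^*$ occurring in $\mathbf x$.

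Node $B$ knows a position $i$ with $x_i=x^*$, and declares $H_0$ exactly when $S^*(x^*,y_i)>0$. This inequality holds if the joint type is in $\mathscr S_0$. If the joint type is in $\mathscr S_1$, then $T^*(x^*,y_i)>0$, which forces $S^*(x^*,y_i)=0$. Lemma 2(a) now gives (1).

**Unfeasibility.** Let $S,T$ have the same marginals and satisfy (3). Then the measure (2) meets the hypothesis of Lemma 1(a). Given $\gamma>0$, take $\delta$ from that lemma. If the encoder has at most $2^{\delta n}$ messages, one of them is sent on a set $\mathcal B$ with $S_X^n(\mathcal B)\ge2^{-\delta n}$. By Lemma 2(c), for large $n$,
$$e_n(S,T)\ge\nu^n(\mathcal B\times\mathcal B)\ge2^{-\gamma n}.\tag{4}$$
If $(S,T)\in\mathscr L(E_0,E_1)$, choose $\varepsilon,\gamma$ as in Lemma 2(b). Then (4) shows that no one-way code with at most $2^{\delta n}$ messages satisfies (1) for large $n$. ∎

## 4. Collaborative Zero-Rate Testing with Any Number of Rounds

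**Theorem 2 (Necessary and sufficient conditions under interaction).** *The pair $(E_0,E_1)$ is feasible for codes with arbitrarily many rounds if and only if no $(S,T)\in\mathscr L(E_0,E_1)$ has the following property:*
$$\text{some probability measure } V \text{ supported on } G \text{ has } V_X=S_X,\ V_Y=S_Y.\tag{5}$$
*When the pair is feasible, one round and $O(\log n)$ bits suffice for each $\varepsilon$ in (1).*

*Proof.*

**Feasibility.** Let $\mathscr M$ be the set of pairs $(p,q)$ that are the marginals both of a member of $\mathscr S_0$ and of a member of $\mathscr S_1$. Let $\mathscr M_G$ be the set of marginal pairs of measures supported on $G$. Both sets are compact and convex, and by assumption they are disjoint.

A separating hyperplane gives $\tau>0$ and functions $u:\mathcal X\to\mathbb R$, $v:\mathcal Y\to\mathbb R$ such that
$$u(x)+v(y)\le0\ \text{ on }G,\qquad \mathbb E_p u+\mathbb E_q v\ge3\tau\ \text{ on }\mathscr M.\tag{6}$$
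If either set is empty, constant functions will do.

*Codebook generation.* Call a list $J\in[n]^m$ *good for $\mathbf x$* if the average of $u(x_i)$ over $J$ is at least $\frac1n\sum_iu(x_i)-\tau$. Define *good for $\mathbf y$* in the same way using $v$. By Hoeffding's inequality we can choose $m=O(\log n)$ so that a uniformly random list is bad for any given sequence with probability at most $n^{-2}$.

Draw an $n\times n$ array of independent lists $J_{ab}$. For a given $\mathbf x$, the probability that every row contains a bad list is at most $n^{-n}$. For a given $\mathbf y$, the probability that some row contains only bad lists is at most $n^{1-2n}$. For large $n$,
$$|\mathcal X|^nn^{-n}+|\mathcal Y|^nn^{1-2n}<1 .$$
We may therefore fix an array with two properties:

- for every $\mathbf x$, some row consists entirely of lists good for $\mathbf x$;
- for every $\mathbf y$, every row contains a list good for $\mathbf y$.

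*Encoding and decision.* Node $A$ sends the index $a$ of a row that is entirely good for $\mathbf x$. Node $B$ chooses $b$ such that $J_{ab}$ is good for $\mathbf y$. It replies with $b$, the letters $(y_i)_{i\in J_{ab}}$, and the type of $\mathbf y$. The total is $O(\log n)$ bits.

Node $A$ now knows both marginal types $(p,q)$. If $(p,q)\notin\mathscr M$, at most one of the sets $\mathscr S_j$ has a member with these marginals. Node $A$ declares the corresponding hypothesis, or decides arbitrarily if there is none.

If $(p,q)\in\mathscr M$, then by (6) the average of $u(x_i)+v(y_i)$ over $J_{ab}$ is at least $\tau$. Hence $A$ sees a pair $(x_i,y_i)\notin G$. It declares $H_0$ exactly when $P(x_i,y_i)>0$.

*Analysis of the errors.* If the joint type is in $\mathscr S_0$, the pair just found lies in $\operatorname{supp}P$. If the joint type is in $\mathscr S_1$, the pair lies in $\operatorname{supp}Q\setminus G$, where $P$ vanishes. So Lemma 2(a) applies.

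**Unfeasibility.** First let $S,T,V$ have the same marginals, with $V\ll S$ and $V\ll T$. Given $\gamma>0$, take $\delta$ for which Lemma 1(b) holds for both $S$ and $T$.

If a code has at most $2^{\delta n}$ transcripts, one of its rectangles has $V^n$-measure at least $2^{-\delta n}$. That rectangle has measure at least $2^{-\gamma n}$ under both $S^n$ and $T^n$. The decision is constant on it, so for large $n$,
$$e_n(S,T)\ge2^{-\gamma n}.\tag{7}$$

Now let $(S,T)\in\mathscr L(E_0,E_1)$ satisfy (5). Replace $S$ by $(1-\eta)S+\eta V$ and $T$ by $(1-\eta)T+\eta V$. Since $\mathcal D(V\|P)$ and $\mathcal D(V\|Q)$ are finite, convexity keeps the new pair in $\mathscr L(E_0,E_1)$ for small $\eta>0$. Both new measures dominate $V$. Thus (7) and Lemma 2(b) rule out feasibility. ∎

**Remark 1.** If $P\ll Q$, then (5) always holds with $V=S$; if $Q\ll P$, it holds with $V=T$. In both cases the two regions reduce to the Han–Kobayashi condition $\mathscr L(E_0,E_1)=\emptyset$. A reply can therefore help only when neither support contains the other.

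**Corollary 1 (Cost of any gain from interaction).** *Suppose $(E_0,E_1)$ is not feasible for one-way codes. Then for small $\varepsilon$, every code satisfying (1) uses at least $\log n-O(1)$ bits.*

*Proof.* A code with $M$ transcripts is simulated by a one-way code with $2^M$ messages. The unfeasibility part of Theorem 1 then gives $M>\delta n$ for large $n$. ∎

We next show that the gain can be as large as possible. Let $\mathcal X=\mathcal Y=\{0,1,2\}$ and $G=\{01,02,10,20\}$, and let
$$P\text{ be uniform on }G\cup\{11,22\},\qquad Q\text{ be uniform on }G\cup\{12,21\}.\tag{8}$$
Both measures have uniform marginals, and $(P,Q)$ itself satisfies (3). So no pair of positive exponents is feasible for one-way codes. By symmetry, the same is true for a message from $B$ to $A$.

A measure $V$ on $G$ has $V_X(0)+V_Y(0)=1$, while any $S\ll P$ has $S_X(0)+S_Y(0)=S(G)$. Thus (5) forces $S(G)=1$, and likewise $T(G)=1$. Both divergences are then at least $\log\frac32$, with equality for the uniform measure on $G$. By Theorem 2, the interactive region is
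$$\min(E_0,E_1)\le\log\tfrac32 .$$
This is also the centralized region, because $P^n$ and $Q^n$ agree on $G^n$ and give it mass $(2/3)^n$.

The separation survives when the zeros are replaced by small probabilities and the rate is positive. Let $P_\eta$ and $Q_\eta$ be obtained from (8) by mixing in the uniform measure on all nine pairs with weight $\eta$.

**Proposition 1 (Separation with full support).** *For every $\gamma>0$ and every sufficiently small $R>0$, there is $\eta>0$ such that the following hold for testing $P_\eta$ against $Q_\eta$ with $n$ large.*

*(i) Every one-way code with at most $nR$ bits, in either direction, has $\alpha_n+\beta_n\ge2^{-\gamma n}$.*

*(ii) Some one-round code with at most $nR$ bits has $\alpha_n+\beta_n\le2^{-n(\log\frac32-\gamma)}$.*

*Proof.* (i) Apply (4) to $(P,Q)$ with $\gamma/2$ in place of $\gamma$, and take $R\le\delta$. Since $P_\eta^n\ge(1-\eta)^nP^n$ and $Q_\eta^n\ge(1-\eta)^nQ^n$, the claim holds for all small $\eta$.

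(ii) Put $w(x,y)=\mathbb 1\{x\ne0\}+\mathbb 1\{y\ne0\}-1$. Split the positions into a fixed number $b>2/R$ of nearly equal blocks. Node $A$ sends the number of its nonzero letters in each block. Node $B$ replies with the index and contents of the block on which $\sum w(x_i,y_i)$ is largest. This takes at most $nR$ bits for large $n$.

Node $A$ examines the positions of that block where both letters are nonzero. It declares $H_0$ if the letters agree in more than half of them.

Fix $\tau,\lambda>0$. If $\sum_{i\le n}w(x_i,y_i)\ge\tau n$, there are at least $\tau n/b$ such positions. An error then requires at least $\tau n/(2b)$ samples outside the support of the unperturbed true law. Also, $\mathbb E\,2^{-\lambda w}\le\frac23+2^{-\lambda}+\eta2^\lambda$ under either hypothesis. Each error probability is therefore at most
$$2^{\lambda\tau n}\big(\tfrac23+2^{-\lambda}+\eta2^\lambda\big)^n+2^n\eta^{\tau n/(2b)} .$$
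Choose $\lambda$ large, then $\tau$ small, then $\eta$ small. ∎

## 5. Collaborative Testing with the Fewest Bits

In this section $P\ne Q$ have the same marginals, so neither node learns anything alone. Letters of probability zero are deleted. Call a sequence of codes *reliable* if $\alpha_n+\beta_n\le2^{-En}$ for some $E>0$ and all large $n$. Implied constants may depend on $P$, $Q$ and $E$.

Consider three conditions, each implied by the next.

- **(C1)** Every connected component of the graph $\operatorname{supp}P\cup\operatorname{supp}Q$ contains an edge of $G$.
- **(C2)** Every $x\in\mathcal X$ lies on an edge of $G$.
- **(C3)** $G$ supports a measure with marginals $P_X$ and $P_Y$.

**Theorem 3 (Bits needed for reliable testing).** *The number of bits necessary and sufficient for a reliable sequence is given by the following table, where $k$ is an integer depending only on $P$ and $Q$.*

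| Supports | One-way codes | Any number of rounds |
|---|---|---|
| (C1) fails | $O(1)$ | $O(1)$ |
| (C1) holds, (C2) fails | between $\log^{(k)}n-O(1)$ and $\log n+O(1)$ | the same bounds |
| (C2) holds, (C3) fails | $\Theta(n)$ | $\Theta(\log n)$ |
| (C3) holds | $\Theta(n)$ | $\Theta(n)$ |

*Proof.*

**Feasibility.** Suppose a component $\Gamma$ has no edge of $G$. Under both hypotheses, $x_i\in\Gamma$ exactly when $y_i\in\Gamma$. Node $A$ sends its first letter in $\Gamma$, and $B$ pairs it with its own first letter in $\Gamma$. This pair is one of the samples and lies in exactly one of the two supports. The test can fail only if no sample falls in $\Gamma$, which is exponentially unlikely.

If (C2) fails at $x^*$, node $A$ sends the first position of $x^*$. Node $B$ then knows a sample outside $G$, unless $x^*$ never occurs.

If (C3) fails, the compact set $\mathscr M_G$ does not contain $(P_X,P_Y)$. By Pinsker's inequality, the condition of Theorem 2 holds for small $E_0,E_1>0$, so $O(\log n)$ bits suffice. Finally, sending all of $\mathbf x$ is always enough.

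**Unfeasibility.** Under (C3), apply (7) to $(S,T)=(P,Q)$ with $\gamma=E/2$ to get a linear lower bound. Under (C2), (4) gives a linear lower bound for one-way codes. The one-way simulation then gives $M=\Omega(n)$ for arbitrary codes. This proves the last two rows.

Assume now (C1), and let $\nu$ be the measure (2) for $(P,Q)$. View $\operatorname{supp}\nu$ as a directed graph on $\mathcal X$. Every $y$ has a $P$-neighbor and a $Q$-neighbor, and each of its $P$-neighbors points to each of its $Q$-neighbors. Hence the letters of $\mathcal X$ in one component of $\operatorname{supp}P\cup\operatorname{supp}Q$ are weakly connected. An edge $(x,y)\in G$ gives a loop at $x$. So every weakly connected component of $\operatorname{supp}\nu$ contains a loop.

By Lemma 4 in Appendix B, for some $j$ the measure $\nu$ is a finite mixture of laws of the form
$$\big(g(\omega_1,\dots,\omega_j),\ g(\omega_2,\dots,\omega_{j+1})\big),$$
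where the $\omega_t$ are i.i.d. bits. Generate $(\mathbf X,\mathbf X')\sim\nu^n$ in this way, and condition on the function $g$ chosen at each of the $n$ positions. Then $\mathbf X$ and $\mathbf X'$ are the same function of two consecutive windows of an i.i.d. sequence in $\{0,1\}^n$.

Two independent copies of a variable with $m$ values agree with probability at least $1/m\ge27^{-m}$, so Lemma 3 in Appendix B applies to this sequence. A code with $M$ transcripts yields a one-way encoder with $2^M$ values. Lemmas 2(c) and 3 therefore give
$$\alpha_n+\beta_n\ge 2^{-2^{j+2}t_j(M)} .$$
Reliability forces $t_j(M)\ge En/2^{j+2}$, that is, $\log M\ge\log^{(j+1)}n-O(1)$. ∎

The second row cannot be replaced by a single order of growth. Let $(Z_t)$ be the stationary binary Markov chain for which $(Z_1,Z_2)$ is uniform on $\{00,01,10\}$. For $\ell\ge1$, consider testing whether two windows on this chain are aligned:
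$$H_0:\ X=Y=(Z_1,\dots,Z_\ell),\qquad H_1:\ X=(Z_1,\dots,Z_\ell),\ \ Y=(Z_2,\dots,Z_{\ell+1}).\tag{9}$$
The two hypotheses have the same marginals.

**Theorem 4 (Every iterated logarithm occurs).** *For the test (9), there is a one-way code with $\log^{(\ell)}n+O(1)$ bits such that*
$$\alpha_n=0,\qquad\beta_n\le(\ell+1)(2/3)^n .$$
*Conversely, every code with $M$ transcripts and any number of rounds has*
$$\alpha_n+\beta_n\ge2^{-2^{\ell+2}\,t_{\ell-1}(M)} .\tag{10}$$
*In particular, every reliable sequence uses at least $\log^{(\ell)}n-O(1)$ bits.*

*Proof.* Let $W_t\in\{0,1\}^n$ collect the values at time $t$ of $n$ independent copies of the chain. Node $A$ holds $(W_1,\dots,W_\ell)$. Under $H_1$, node $B$ holds $(W_2,\dots,W_{\ell+1})$.

**Feasibility.** Let $f_1(w)$ be the position of the first 1 in $w$, with an arbitrary value if $w=0$. Consecutive vectors $W_t$ and $W_{t+1}$ never have a 1 in the same position. If both are nonzero, $f_1$ therefore takes different values on them.

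Following [6], define $f_{k+1}(w_1,\dots,w_{k+1})$ recursively. Write $a=f_k(w_1,\dots,w_k)$ and $a'=f_k(w_2,\dots,w_{k+1})$ in binary. Return the first place where they differ, together with the digit of $a$ in that place. If $a=a'$, return an arbitrary value.

If $a\ne a'$ and $a'\ne a''$, the values returned for $(a,a')$ and $(a',a'')$ differ, either in the place or in the digit. By induction,
$$f_\ell(W_1,\dots,W_\ell)\ne f_\ell(W_2,\dots,W_{\ell+1})$$
whenever $W_1,\dots,W_{\ell+1}$ are all nonzero.

The number $m_k$ of values of $f_k$ satisfies $m_1=n$ and $m_{k+1}\le2\lceil\log m_k\rceil$. Thus $\log m_\ell\le\log^{(\ell)}n+O(1)$. Node $A$ sends $f_\ell(\mathbf x)$, and $B$ declares $H_0$ exactly when this equals $f_\ell(\mathbf y)$. The error bounds follow from $\Pr(W_t=0)=(2/3)^n$.

**Unfeasibility.** We first show that any map $f$ on $\{0,1\}^n$ with $m$ values satisfies
$$\Pr\big(f(W_1)=f(W_2)\big)\ge27^{-m}.\tag{11}$$
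By Lovász's theorem [17], if the $m$-subsets of $[3m]$ are colored with at most $m+1$ colors, two disjoint subsets receive the same color.

Choose $\varphi:[n]\to[3m]$ uniformly at random, and give the subset $I$ the color $f(\mathbb 1_I\circ\varphi)$. For each fixed pair of disjoint $m$-subsets $I,I'$, the pair $(\mathbb 1_I\circ\varphi,\mathbb 1_{I'}\circ\varphi)$ has the law of $(W_1,W_2)$. There are at most $3^{3m}$ such pairs, and for every $\varphi$ at least one is monochromatic. The union bound gives (11).

Now take a code with $M$ transcripts, and let $f(\mathbf x)$ be its transcript on the input $(\mathbf x,\mathbf x)$. If $f(\mathbf x)=f(\mathbf y)$, the rectangle property shows that $(\mathbf x,\mathbf y)$ produces this same transcript. Hence either $(\mathbf x,\mathbf x)\notin\mathcal A_n$ or $(\mathbf x,\mathbf y)\in\mathcal A_n$. Taking probabilities under $Q^n$ gives
$$\alpha_n+\beta_n\ge\Pr\big(f(W_1,\dots,W_\ell)=f(W_2,\dots,W_{\ell+1})\big).$$
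By (11), Lemma 3 applies and yields (10). ∎

**Remark 2.** We have not determined the order of growth for every pair in the second row of Theorem 3. In particular, we do not know whether it is always an iterated logarithm. Nor do we determine the region for arbitrary supports when both nodes report to a third party. Theorem 1, applied in each direction, gives an outer bound for that model.

## Appendix A: Proof of the Hitting Lemma

We first treat a lazy step on a directed cycle. Fix $L\ge2$ and $t\in(0,1)$. For a set $\mathcal B\subset\mathbb Z_L^n$ of density $\mu$, put
$$F(s):=\Pr(\mathbf U\in\mathcal B,\ \mathbf U+\mathbf Z\in\mathcal B),$$
where $\mathbf U$ is uniform and, independently, $\mathbf Z$ has i.i.d. Bernoulli$(s)$ entries.

**Claim.** *For every $\gamma>0$ there is $\delta>0$ such that, for large $n$, $F(t)<2^{-\gamma n}$ implies $\mu<2^{-\delta n}$.*

*Step 1: a rank bound.* Put $\lambda=L/(L-1)$. We show that, for every $N\ge1$,
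$$\sum_{z\in\{0,1\}^N}F(|z|/N)\ge\mu^2\lambda^N ,\tag{12}$$
where $|z|$ is the number of ones in $z$.

For $\mathcal E\subset\mathbb Z_L^N$, let $d(\mathcal E)$ count the pairs $(u,z)\in\mathcal E\times\{0,1\}^N$ with $u+z\in\mathcal E$. Let $\Delta$ be the $L\times L$ matrix with $\Delta(a,a)=1$, $\Delta(a,a+1)=-1$, and zeros elsewhere. It has rank $L-1$.

The principal submatrix of $\Delta^{\otimes N}$ indexed by $\mathcal E$ has trace $|\mathcal E|$, rank at most $(L-1)^N$, and squared Frobenius norm $d(\mathcal E)$. The squared trace of a matrix is at most its rank times its squared Frobenius norm. Therefore
$$d(\mathcal E)\ge|\mathcal E|^2/(L-1)^N .$$

Choose $\varphi:[n]\to[N]$ uniformly and independently of $\mathbf U$, and take $\mathcal E=\{u:\mathbf U+u\circ\varphi\in\mathcal B\}$. For fixed $(u,z)$, the vector $\mathbf U+u\circ\varphi$ is uniform and independent of $z\circ\varphi$, whose entries are i.i.d. Bernoulli$(|z|/N)$. Hence
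$$\mathbb E|\mathcal E|=\mu L^N,\qquad \mathbb E\,d(\mathcal E)=L^N\sum_zF(|z|/N).$$
Jensen's inequality gives (12).

*Step 2: analytic continuation.* Let $\zeta=e^{2\pi i/L}$. Fourier expansion gives
$$F(s)=\sum_{\xi\in\mathbb Z_L^n}|\widehat{\mathbb 1}_{\mathcal B}(\xi)|^2\prod_{j=1}^n\big(1-s+s\zeta^{\xi_j}\big),$$
and the coefficients sum to $\mu\le1$. So the polynomial $F$ satisfies $|F|\le1$ on
$$\mathcal O:=\{s\in\mathbb C:\ |1-s+s\zeta^a|<1\ \text{ for }a=1,\dots,L-1\}.$$
This set is a finite intersection of open discs and contains $(0,1)$.

Suppose $F(t)<2^{-\gamma n}$. Choose a closed interval $I\subset(0,1)$ with $t$ in its interior, on which $s/t$ and $(1-s)/(1-t)$ are at most $2^{\gamma/2}$. Comparing the two Bernoulli laws gives $0\le F\le2^{-\gamma n/2}$ on $I$.

Let $h$ be the continuous function on $\overline{\mathcal O}$ that equals 1 on $I$, vanishes on $\partial\mathcal O$, and is harmonic on $\mathcal O\setminus I$. It is positive throughout $\mathcal O$. The maximum principle for $\log|F|$, that is, the two-constants theorem [20], gives
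$$|F(s)|\le2^{-h(s)\gamma n/2},\qquad s\in\mathcal O .$$

Choose $\kappa\in(0,\frac12)$ with $h_2(\kappa)\le\frac12\log\lambda$, and let $\theta>0$ be the minimum of $h$ on $[\kappa,1-\kappa]$. This number depends only on $L,t,\gamma$. At most $2\lambda^{N/2}$ vectors $z$ have $|z|/N\notin[\kappa,1-\kappa]$. With $N=\lfloor\theta\gamma n/2\rfloor$, inequality (12) gives
$$\mu^2\lambda^N\le2\lambda^{N/2}+2^N2^{-\theta\gamma n/2}\le3\lambda^{N/2}.$$
Thus $\mu\le\sqrt3\,\lambda^{-N/4}$, which proves the Claim with $\delta=\theta\gamma(\log\lambda)/10$.

*Step 3: part (a).* Choose $t\in(0,1)$ such that $\nu(a,a)\ge(1-t)p(a)$ for all $a$. Then
$$\nu=(1-t)\operatorname{diag}(p)+t\nu',$$
where $\nu'$ is a probability measure with both marginals $p$. Such a measure is a circulation, so it is a mixture of uniform measures on the edges of simple directed cycles, loops included.

Let $L=(|\Omega|+1)!$, which is a multiple of every cycle length. Winding $\mathbb Z_L$ around a cycle drawn from the mixture gives a random map $c:\mathbb Z_L\to\Omega$. For independent $U$ uniform and $Z$ Bernoulli$(t)$, the pair $(c(U),c(U+Z))$ has law $\nu$.

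Draw such maps $c_1,\dots,c_n$ independently. The set $\{\mathbf u:(c_j(u_j))_j\in\mathcal B\}$ has expected density $p^n(\mathcal B)$. Its density is therefore at least $p^n(\mathcal B)/2$ with probability at least $p^n(\mathcal B)/2$. Apply the Claim with $\gamma/2$ on this event. If $p^n(\mathcal B)\ge2^{-\delta n}$ with $\delta$ small enough, then for large $n$,
$$\nu^n(\mathcal B\times\mathcal B)\ge\tfrac12\,p^n(\mathcal B)\,2^{-\gamma n/2}\ge2^{-\gamma n}.$$

*Step 4: part (b).* On $\Omega=\operatorname{supp}V$, define
$$\nu\big((x,y),(x',y')\big):=S(x,y')\,V_{Y|X}(y|x)\,V_{X|Y}(x'|y').$$
Both marginals equal $V$, the diagonal is positive because $V\ll S$, and the pair $(x,y')$ has law $S$.

Regard $\mathcal R=(\mathcal B\times\mathcal C)\cap\Omega^n$ as a subset of $\Omega^n$. If $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y')$ both lie in $\mathcal R$, then $(\mathbf x,\mathbf y')\in\mathcal B\times\mathcal C$. Hence $S^n(\mathcal B\times\mathcal C)\ge\nu^n(\mathcal R\times\mathcal R)$, and part (a) finishes the proof. ∎

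## Appendix B: Lemmas on Sliding Windows

For a stationary Markov chain $(W_t)$ on a finite set, write $W_i^j=(W_i,\dots,W_j)$. Let $c_k(M)$ be the minimum of $\Pr\big(f(W_1^k)=f(W_2^{k+1})\big)$ over maps $f$ with at most $M$ values.

**Lemma 3 (Shortening the window).** *If $c_1(M)\ge27^{-M}$ for all $M\ge1$, then $c_k(M)\ge2^{-2^{k+2}t_{k-1}(M)}$ for all $k,M\ge1$.*

*Proof.* Let $f$ map windows of length $k+1$ to $[M]$, and put $\tau=c_k(2^M)/(2M)$. For a window $w$ of length $k$ and positive probability, define
$$g(w):=\big\{a\in[M]:\ \Pr\big(f(W_1^{k+1})=a\mid W_1^k=w\big)\ge\tau\big\}.$$

The event $f(W_1^{k+1})\notin g(W_1^k)$ has probability at most $M\tau$. The event $g(W_1^k)=g(W_2^{k+1})$ has probability at least $c_k(2^M)$. Consequently,
$$\Pr\big(f(W_1^{k+1})\in g(W_2^{k+1})\big)\ge c_k(2^M)/2 .$$
This last event is determined by $W_1^{k+1}$. Given any value of $W_1^{k+1}$ in it, stationarity and the Markov property give $f(W_2^{k+2})=f(W_1^{k+1})$ with probability at least $\tau$. Therefore
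$$c_{k+1}(M)\ge\frac{c_k(2^M)^2}{4M}.$$

Since $4M\le2^{2t_k(M)}$, induction gives $c_k(M)\ge2^{-b_kt_{k-1}(M)}$, where $b_1=5$ and $b_{k+1}=2b_k+2$. Finally, $b_k=7\cdot2^{k-1}-2\le2^{k+2}$. ∎

**Lemma 4 (Window representation).** *Let $\nu$ be a probability measure on $\mathcal X\times\mathcal X$ with equal marginals. Suppose every weakly connected component of its support contains a loop. Then, for some $j$ and $\eta$, the measure $\nu$ is a finite mixture of laws of pairs $\big(g(\omega_1^j),g(\omega_2^{j+1})\big)$, where $g:\{0,1\}^j\to\mathcal X$ and the $\omega_t$ are i.i.d. Bernoulli$(\eta)$.*

*Proof.* Since $\nu$ is a mixture of directed cycles, its components are strongly connected, and its restriction to each has equal marginals. We first assume there is one component, with a loop at $o$. Let $\delta_o$ be the point mass at $(o,o)$. For a closed walk $w$ from $o$, let $\nu_w$ be the empirical law of its edges.

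The probability measures on $\operatorname{supp}\nu$ with equal marginals form a polytope whose vertices are the uniform measures on simple cycles. Each vertex is a limit of measures $\nu_w$: walk from $o$ to the cycle, go around it many times, and return. The convex hull of the $\nu_w$ is thus dense in the polytope, and so contains its relative interior.

For small $\theta_0>0$, the measure $(\nu-\theta_0\delta_o)/(1-\theta_0)$ is positive on every edge, so it lies in that relative interior. It follows that $\nu$ is a finite mixture of measures $(1-\theta_0)\nu_w+\theta_0\delta_o$. The constant map realizes $\delta_o$. It therefore suffices to realize $(1-\theta)\nu_w+\theta\delta_o$ for some $\theta\le\theta_0$.

Let $w$ have length $L$, and fix an integer $r$. From a two-sided sequence $(\omega_t)$, build a path $(\xi_t)$ as follows. Let $s<s'$ be consecutive times at which $\omega$ equals 1.

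- If $s'-s\le r$, start from $o$ at time $s$, traverse $w$ exactly $\lfloor(s'-s)/L\rfloor$ times, and wait at $o$ until time $s'$.
- If $s'-s>r$, wait at $o$ throughout.

Then $\xi_t$ is a fixed function of $\omega_{t-r},\dots,\omega_{t+r}$. By stationarity, the step from time 0 to time 1 is equally likely to be each of the $L$ steps of a traversal. So $(\xi_0,\xi_1)$ has law $(1-\theta)\nu_w+\theta\delta_o$, where $\theta$ is the probability that this step is a wait.

A wait requires either that the gap containing the step be longer than $r$, or that a 1 occur within the next $L$ times. The second event has probability at most $L\eta$. For fixed $\eta$, the probability of the first tends to zero as $r\to\infty$. Hence $\theta\le\theta_0$ for small $\eta$ and then large $r$.

There are finitely many components and walks, so one choice of $\eta$ and $r$ serves them all, with $j=2r+1$. ∎
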